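\documentclass[times, preprint, 10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\makeatletter\def\ps@pprintTitle{\ps@plain}\makeatother

\begin{document}

\begin{frontmatter}

\title{Why does the sign of \texorpdfstring{$\alpha$}{alpha} matter? A short proof of the greedy guarantee for \texorpdfstring{$\alpha$}{alpha}-fair label coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tang showed that, when the information about each label is submodular, greedy feature selection obtains a $1-1/e$ share of the best $\alpha$-fair welfare for $\alpha\ge0$, but may obtain only about $k^{\alpha}$ of it for $\alpha<0$, where $k$ is the budget. We give a short, self-contained proof of the whole theorem. The positive half is the classical argument, read off from one integral. The negative half follows from a single instance in which every label's information is exactly additive. As the smoothing vanishes, the welfare of this instance becomes a multiple of $m^{1-\alpha}+n$, where $m$ and $n$ count two kinds of features; greedy selection scores $k$ and the optimum scores $k^{1-\alpha}$. Separately, we show that $k^{\alpha}$ is asymptotically the worst possible ratio.
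\end{abstract}

\begin{keyword}
Multi-label feature selection \sep $\alpha$-fairness \sep Submodularity \sep Greedy algorithm \sep Erasure channel
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In multi-label feature selection, one set of $k$ features has to serve several prediction targets. Tang \cite{tang2026} scores such a set by passing its information about each label through an $\alpha$-fair utility \cite{mo2000} and adding the results. The main theorem of that paper \cite[Theorem~1]{tang2026} says that the sign of $\alpha$ decides whether greedy selection can be trusted: the ratio is at least $1-1/e$ for $\alpha\ge0$ and can drop to about $k^\alpha$ for $\alpha<0$.

This note asks: \emph{how little is needed to prove both halves?} The original proof combines a concavity argument with two cited theorems, and then treats $\alpha<0$ twice. A two-feature calculation with a redundancy parameter refutes submodularity at $\alpha=-1$, and further instances, deferred to a supplement, give the ratio $k^\alpha$.

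The negative half is the part with room for simplification. Its obstacle is that the set functions must be mutual informations with \emph{binary} labels, and independent noisy copies of one bit overlap in what they reveal. We remove the overlap by letting the features show the bit on disjoint events. Information is then a probability, and the proof reduces to counting. The contributions are as follows.

\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item \textbf{Proof.} We prove every assertion of the theorem from the definitions and the fact that conditioning does not increase entropy (Theorem~\ref{thm:main}).
\item \textbf{Instance.} One construction refutes submodularity and gives the ratio $k^\alpha$. It works for all $\alpha<0$ and $k\ge2$, with unit weights, on both coverage scales and under any tie-breaking rule.
\item \textbf{Sharpness.} In a complement that the proof does not use, we show that greedy selection always obtains $(1-o(1))k^\alpha$ of the optimum as $k\to\infty$, whatever the smoothing (Proposition~\ref{prop:sharp}).
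\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Concave welfare of submodular utilities}
The ideas behind the positive half are all known. Krause and Guestrin \cite{krause2005} derived submodularity of information from conditional independence. That a non-decreasing concave transform preserves monotone submodularity is recorded by Lin and Bilmes \cite{lin2011}, and Rahmattalabi et al.\ \cite{rahmattalabi2021} use this property for isoelastic welfare in influence maximisation. The recursion that yields $1-1/e$ is due to Nemhauser, Wolsey and Fisher \cite{nemhauser1978}. We write these steps out in full and claim none of them as new.

\paragraph{Greedy selection without submodularity}
Das and Kempe \cite{das2011} and Bian et al.\ \cite{bian2017} bound the greedy ratio through the submodularity ratio. Tang deduces from their results a guarantee for $\alpha<0$ that tends to zero with the smoothing constant. Luring the greedy algorithm away from a convex reward is a familiar device; see, for example, the tightness construction in \cite{bian2017}.

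\paragraph{Realising set functions by information}
Our features are outputs of binary erasure channels \cite{cover2006} whose erasures are driven by one common random variable. In a related spirit, Iyer \cite{iyer2026} realises coverage functions as joint entropies. Here the function has to be the information about a single bit.

\section{The greedy guarantee from one integral and one instance}\label{sec:framework}

\subsection{Notation and background}

Let $X_1,\dots,X_d$ be features with finitely many values, let $X_S=(X_j)_{j\in S}$, and let the $Y_l$ be finitely many non-constant binary labels. Entropy is measured in bits, and
\[
F_l(S)=I(X_S;Y_l)=H(Y_l)-H(Y_l\mid X_S).
\]
For a set function $F$, write $F(j\mid S)=F(S\cup\{j\})-F(S)$ for the gain of $j$ at $S$. We call $F$ \emph{normalised} if $F(\emptyset)=0$, \emph{monotone} if all gains are non-negative, and \emph{submodular} if $F(j\mid S)$ does not increase when the set $S\not\ni j$ is enlarged. Additive functions are submodular. Each $F_l$ is normalised, and it is monotone because conditioning does not increase entropy.

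\subsection{The \texorpdfstring{$\alpha$}{alpha}-fair objective}

The \emph{coverage} $\kappa_l$ is either $F_l$ (raw scale) or $F_l/H(Y_l)$ (normalised scale). Given $\alpha\in\mathbb{R}$, $\varepsilon>0$ and weights $w_l\ge0$, put
\begin{equation}\label{eq:objective}
\phi_\alpha(x)=\int_0^x(u+\varepsilon)^{-\alpha}\,du,\qquad
\Phi_\alpha(S)=\sum_l w_l\,\phi_\alpha\big(\kappa_l(S)\big).
\end{equation}
This is the objective of \cite{tang2026}, except for an immaterial factor $\ln2$ at $\alpha=1$. For a budget $1\le k\le d$, let $\OPT=\max_{|S|\le k}\Phi_\alpha(S)$. \emph{Greedy selection} starts at $S_0=\emptyset$ and forms $S_{t+1}$ by adding to $S_t$ any new feature of largest gain $\Phi_\alpha(j\mid S_t)$.

\subsection{The theorem and its proof}

\begin{theorem}[Greedy guarantee; Tang \cite{tang2026}]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
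\item If the features are independent conditionally on $Y_l$, then $F_l$ is submodular.
\item Let all $F_l$ be submodular, and let $\alpha\ge0$, $\varepsilon>0$ and $w\ge0$. On both scales, $\Phi_\alpha$ is normalised, monotone and submodular, and $\Phi_\alpha(S_k)\ge(1-1/e)\,\OPT$.
\item Let $\alpha<0$ and $k\ge2$. For each $0<\varepsilon\le\frac12$ there is an instance with unit weights and submodular $F_l$ such that, on both scales, $\Phi_\alpha$ is not submodular and $\Phi_\alpha(S_k)/\OPT\to k^{\alpha}$ as $\varepsilon\to0$. In particular, the bound in (ii) fails for large $k$ and small $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $j\notin S$, conditional independence gives $F_l(j\mid S)=H(X_j\mid X_S)-H(X_j\mid Y_l)$, which does not increase with $S$.

\smallskip
(ii) By Eq.~(\ref{eq:objective}), $\Phi_\alpha(\emptyset)=0$ and
\[
\Phi_\alpha(j\mid S)=\sum_l w_l\int_0^{\kappa_l(j\mid S)}\big(\kappa_l(S)+u+\varepsilon\big)^{-\alpha}\,du\ \ge\ 0 .
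\]
Enlarging $S$ can only shorten each interval and lower each integrand, so $\Phi_\alpha$ is monotone and submodular. Adding the elements of an optimal set $O$ to $S_t$ one at a time therefore gives
\[
\OPT-\Phi_\alpha(S_t)\ \le\ \sum_{j\in O}\Phi_\alpha(j\mid S_t)\ \le\ k\,\big[\Phi_\alpha(S_{t+1})-\Phi_\alpha(S_t)\big].
\]
Each step thus closes at least $1/k$ of the gap to $\OPT$, and the final gap is at most $(1-1/k)^k\,\OPT\le\OPT/e$.

\smallskip
(iii) Let the labels $Y_0,\dots,Y_k$ be uniform on $\{-1,1\}$ and let $U$ be uniform on $(0,1]$, all independent. Every label has entropy $1$, so the two scales coincide. For $j=1,\dots,k$ take two features,
\[
\text{the \emph{slice} }\ Y_0\,\mathbf{1}\big\{\tfrac{j-1}{k}<U\le\tfrac jk\big\}
\qquad\text{and the \emph{decoy} }\ Y_j\,\mathbf{1}\big\{U\le\tfrac1k+\varepsilon\big\}.
\]
Suppose we observe $X_S=x$. If a selected feature built from $Y_l$ is non-zero, it shows $Y_l$. Otherwise the event $\{X_S=x\}$ involves only $U$ and the other labels, so $Y_l$ remains uniform. Hence $F_l(S)$ is the probability that $Y_l$ is shown. The intervals of the slices are disjoint and every other label has only one feature, so all $F_l$ are additive, and a set $S$ of $m$ slices and $n$ decoys has
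\begin{equation}\label{eq:count}
\Phi_\alpha(S)=\phi_\alpha\big(\tfrac mk\big)+n\,\phi_\alpha\big(\tfrac1k+\varepsilon\big).
\end{equation}
A second slice gains more than the first, since $\phi_\alpha$ is strictly convex, so $\Phi_\alpha$ is not submodular. A decoy also gains more than the first slice, so greedy selection takes the $k$ decoys. As $\varepsilon\to0$, Eq.~(\ref{eq:count}) tends to $m^{1-\alpha}+n$ times the constant $k^{\alpha-1}/(1-\alpha)$. For the decoys, $m^{1-\alpha}+n=k$. For any feasible set, $m^{1-\alpha}+n\le k^{-\alpha}(m+n)\le k^{1-\alpha}$, with equality for the $k$ slices. The ratio therefore tends to $k/k^{1-\alpha}=k^{\alpha}$.
\end{proof}

The instance also tells us how small $\varepsilon$ needs to be. For $\alpha<0$, Eq.~(\ref{eq:objective}) gives $x^{1-\alpha}\le(1-\alpha)\phi_\alpha(x)\le(x+\varepsilon)^{1-\alpha}$, and so
\[
\frac{\Phi_\alpha(S_k)}{\OPT}\ \le\ \frac{k\,\phi_\alpha(1/k+\varepsilon)}{\phi_\alpha(1)}\ \le\ k^{\alpha}\,(1+2k\varepsilon)^{1-\alpha}.
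\]

\subsection{Sharpness of the ratio}

The proof of Theorem~\ref{thm:main} is complete, but one may ask whether a more elaborate instance would push the ratio well below $k^\alpha$. The next result rules this out.

\begin{proposition}[Matching guarantee]\label{prop:sharp}
Let all $F_l$ be submodular, let $\alpha<0$, and put $r=k^{\alpha/(1-\alpha)}$. For all $\varepsilon>0$ and $w\ge0$, and on both scales,
\[
\Phi_\alpha(S_k)\ \ge\ k^{\alpha}\,(1+r)^{\alpha-1}\,\OPT .
\]
\end{proposition}

\begin{proof}
Write $\phi=\phi_\alpha$. For $\lambda\ge1$ we have $\phi(\lambda x)=\lambda\int_0^x(\lambda u+\varepsilon)^{-\alpha}du\le\lambda^{1-\alpha}\phi(x)$. Together with convexity this gives, for $0<\theta<1$ and $a,\delta_1,\dots,\delta_k\ge0$,
\begin{align}
\phi\Big(a+\sum_j\delta_j\Big)
&\le\theta\,\phi\Big(\frac a\theta\Big)+\frac{1-\theta}{k}\sum_j\phi\Big(\frac{k\delta_j}{1-\theta}\Big)\notag\\
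&\le\theta^{\alpha}\phi(a)+\Big(\frac{1-\theta}{k}\Big)^{\alpha}\sum_j\big[\phi(a+\delta_j)-\phi(a)\big],\label{eq:jensen}
\end{align}
where the second line also uses $\phi(\delta)\le\phi(a+\delta)-\phi(a)$, valid because $\phi$ is convex and $\phi(0)=0$.

The $k$ greedy gains sum to $\Phi_\alpha(S_k)$, so for some $t<k$ every gain at $S_t$ is at most $\Phi_\alpha(S_k)/k$. By monotonicity there is an optimal set $O$ of size exactly $k$, and since $\kappa_l$ is monotone and submodular, $\kappa_l(O)\le\kappa_l(S_t)+\sum_{j\in O}\kappa_l(j\mid S_t)$. Apply Eq.~(\ref{eq:jensen}) with $a=\kappa_l(S_t)$ and $\delta_j=\kappa_l(j\mid S_t)$ for $j\in O$, multiply by $w_l$ and sum over $l$:
\begin{align*}
\OPT&\le\theta^{\alpha}\,\Phi_\alpha(S_t)+\Big(\frac{1-\theta}{k}\Big)^{\alpha}\sum_{j\in O}\Phi_\alpha(j\mid S_t)\\
&\le\big[\theta^{\alpha}+(1-\theta)^{\alpha}k^{-\alpha}\big]\,\Phi_\alpha(S_k).
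\end{align*}
Take $\theta=r/(1+r)$. As $r^{\alpha}=r\,k^{-\alpha}$, the bracket equals $k^{-\alpha}(1+r)^{1-\alpha}$.
\end{proof}

For fixed $\alpha<0$ we have $r\to0$ as $k\to\infty$. The infimum of the greedy ratio, over all instances with submodular $F_l$ and all $\varepsilon>0$, is therefore $(1-o(1))k^\alpha$. At $\alpha=-1$, for example, it lies between $1/(1+\sqrt k)^2$ and $1/k$.

\section{Discussion}\label{sec:discussion}

\paragraph{What makes the proof short}
Disjoint slices have no redundancy, and this settles three matters at once. The set functions are mutual informations by construction. They are additive, so their submodularity needs no further check. The welfare depends on two counts only, so the whole greedy path follows from one comparison. The failure of submodularity is read off from the same formula, for every $\alpha<0$ and without a limit in $\varepsilon$. This removes the separate two-feature example of \cite{tang2026}, along with its redundancy threshold and the need to find random variables that meet it.

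\paragraph{Limitations}
Parts (i) and (ii) condense the standard reasoning and do not replace it by a different idea; the structural saving is in part (iii). Our comparison is with the proof printed in the main text of \cite{tang2026}. Its Supplementary Section~S1 was not available to us, so we cannot say how close the instances there are to ours, and we claim no priority over them. Like the original theorem, our results concern exact information and do not cover selection from estimated gains.

\section{Conclusion}\label{sec:conclusion}

Both halves of the greedy guarantee come from the integrand $(u+\varepsilon)^{-\alpha}$. When it does not increase, gains diminish and the classical recursion applies. When it increases, the first slice of a label is the least valuable one, and slightly better decoys keep greedy selection from ever taking it.

\paragraph{Future work}
For fixed $k$, the bounds of Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:sharp} differ by the factor $(1+r)^{1-\alpha}$. We have not determined the exact worst-case ratio between them.

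\begin{thebibliography}{10}

\bibitem{tang2026}
Z.~Tang, Who gets the information? An $\alpha$-fair label-coverage framework for multi-label feature selection, arXiv:2611.32200 (2026). Also listed as: One budget, many labels: a unified $\alpha$-fair framework for multi-label feature selection.

\bibitem{mo2000}
J.~Mo, J.~Walrand, Fair end-to-end window-based congestion control, IEEE/ACM Transactions on Networking 8 (2000) 556--567.

\bibitem{krause2005}
A.~Krause, C.~Guestrin, Near-optimal nonmyopic value of information in graphical models, in: Proceedings of UAI, 2005.

\bibitem{lin2011}
H.~Lin, J.~Bilmes, A class of submodular functions for document summarization, in: Proceedings of ACL-HLT, 2011, pp.~510--520.

\bibitem{rahmattalabi2021}
A.~Rahmattalabi, S.~Jabbari, H.~Lakkaraju, P.~Vayanos, M.~Izenberg, R.~Brown, E.~Rice, M.~Tambe, Fair influence maximization: a welfare optimization approach, in: Proceedings of AAAI, 2021. arXiv:2006.07906.

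\bibitem{nemhauser1978}
G.~L. Nemhauser, L.~A. Wolsey, M.~L. Fisher, An analysis of approximations for maximizing submodular set functions---I, Mathematical Programming 14 (1978) 265--294.

\bibitem{das2011}
A.~Das, D.~Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, in: Proceedings of ICML, 2011.

\bibitem{bian2017}
A.~A. Bian, J.~M. Buhmann, A.~Krause, S.~Tschiatschek, Guarantees for greedy maximization of non-submodular functions with applications, in: Proceedings of ICML, 2017. arXiv:1703.02100.

\bibitem{cover2006}
T.~M. Cover, J.~A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

\bibitem{iyer2026}
R.~Iyer, Explicit entropic constructions for coverage, facility location, and graph cuts, arXiv:2601.12724 (2026).

\end{thebibliography}

\end{document}
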